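# A Short Proof of the Modha–Masry Risk Bound for Memory-Universal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modha and Masry bounded the risk of a least-squares predictor that chooses its own memory and dimension from a bounded, exponentially strongly mixing sample. Their proof passes through a Bernstein inequality for dependent variables, two tail estimates, and an integration of tails. We give a self-contained proof, with one lemma, that uses none of these. The lemma bounds the mean of a product of widely spaced factors, and the theorem follows by linearity of expectation. The estimator and the assumptions on the process are unchanged. Every constant in the bound becomes smaller, and the condition $\lambda>20/3$ on the penalty is relaxed to $\lambda>2$.

**KEY WORDS:** Memory-universal prediction, strong mixing, complexity regularization, index of resolvability, model selection.

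## I Introduction

Let $\{X_i\}_{i=-\infty}^{\infty}$ be a stationary process with values in $[-1,1]$. Under squared loss, the optimal forecast from the last $p$ values is

$$m_p(x)=E[X_0\mid (X_{-p},\dots,X_{-1})=x],\qquad 1\le p\le\infty .$$

Modha and Masry [13] estimate $m_\infty$ from $X_1,\dots,X_N$ by penalized least squares over models of varying memory and dimension. Their main theorem [13, Theorem 5.2] bounds the risk by the best compromise between approximation error and penalty among these models. Two properties follow from it.

1. If $m_\infty=m_q$ for some finite $q$, the bound has the same order as for an estimator that is told $q$. This is *memory-universality*.
2. If there is no such $q$, the estimator is still *consistent*, provided that the models are rich enough.

The original proof combines Barron's analysis of complexity regularization [3] with the Craig–Bernstein inequality for mixing processes from [12]. It first controls the empirical loss with high probability and then converts this control into a bound on the mean.

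We work with means throughout. This saves work in two places. First, once the sample is cut into sparse subsequences, each can be treated separately and the results added, however dependent the subsequences are. No concentration inequality for the whole sample is needed. Second, the function with which the estimator is compared is deterministic, so its empirical loss has a known mean and needs no estimate. The devices we use are known individually, and Remark 5.1 gives their sources.

Section II defines the estimator, and Section III describes its behavior for two concrete families. Section IV states the main theorem, and Section V compares our argument with earlier ones. The proofs are in Section VI. The proof of the main theorem, in Sub-section VI.A, depends only on Sections II and IV.

## II Preliminaries

Let $\alpha(j)$ be the supremum of $|P[A\cap B]-P[A]P[B]|$ over $A\in\sigma(X_i:i\le0)$ and $B\in\sigma(X_i:i\ge j)$.

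**ASSUMPTION 2.1 (boundedness and mixing)** *The process is stationary, $|X_0|\le1$, and there are constants $\bar\alpha,\beta,c>0$ such that $\alpha(j)\le\bar\alpha\exp(-cj^\beta)$ for all $j\ge1$.*

We take each $m_p$ to have values in $[-1,1]$. For a function $f$ of $p\le\infty$ variables, write $f[i]=f(X_{i-p},\dots,X_{i-1})$. For deterministic functions $f$ and $g$, write

$$r(f,g)=E\,(f[0]-g[0])^2 .$$

For an estimator, $r$ is evaluated at the realized function and is therefore random. Since conditional expectation is an orthogonal projection,

$$r(f,m_\infty)=r(f,m_p)+r(m_p,m_\infty)\quad\text{if $f$ has at most $p$ variables.}\tag{1}$$

Fix a maximal memory $1\le k<N$. Define the *spacing* and the *effective number of observations* by

$$\ell=k+\left\lceil\{8(N-k)/c\}^{1/(\beta+1)}\right\rceil,\qquad M=\lfloor (N-k)/\ell\rfloor .\tag{2}$$

Given natural numbers $K(p)$, let $J=\{(p,n):1\le p\le k,\ 1\le n\le K(p)\}$. For each $(p,n)\in J$, let $\Gamma_{(p,n)}$ be a nonempty family of Borel functions from $[-1,1]^p$ to $[-1,1]$, with a complexity $L_{(p,n)}\ge0$. Put

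$$w_{(p,n)}=L_{(p,n)}+2\ln(n+1)+2\ln(p+1).$$

The estimator $\hat m_N$ is the function obtained by minimizing

$$\frac1{N-k}\sum_{i=k+1}^N(X_i-f[i])^2+\lambda\frac{w_{(p,n)}}{M}\qquad\text{over }(p,n)\in J,\ f\in\Gamma_{(p,n)}.\tag{3}$$

As in [13], the minimizer is understood to exist and to be chosen measurably. Equations (24), (28), and (29) of [13] perform this minimization in stages. Our $k$, $K(p)$, and $M$ are called $k_1$, $k_2(p)$, and $N_{k_1}$ there.

## III Predictor Estimation using Two Concrete Families

In this section Assumption 2.1 holds and $\lambda>2$ is fixed. We let $k\to\infty$ with $k=o(N)$, so that $M\to\infty$. For the usual choice $k=\lceil\ln N\rceil$, we have $M\asymp N^{\beta/(\beta+1)}$. The families and penalties are those of [13], and "clip" denotes truncation to $[-1,1]$.

### A Neural Networks

Let $\phi:\mathbf R\to[0,1]$ be $D_1$-Lipschitz with $|\phi(u)-1_{\{u>0\}}|\le D_2|u|^{-D_3}$ for $u\neq0$, where $D_1,D_2\ge1$ and $D_3>0$. Fix $C\ge1$, and put $\tau_n=2^{(2D_3+1)/D_3}D_2^{1/D_3}n^{(D_3+1)/(2D_3)}$. Let $\Gamma_{(p,n)}$ consist of the functions

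$$\operatorname{clip}\Big(c_0+\sum_{j=1}^nc_j\phi(a_j\cdot x+b_j)\Big),\qquad |c_0|\le1,\quad\sum_{j=1}^n|c_j|\le C,\quad\|a_j\|_1,|b_j|\le\tau_n .$$

Take $K(p)\ge\lceil\sqrt M\rceil$ and $L_{(p,n)}=[n(p+2)+1]\ln(32e\tau_nD_1CM^{D})$, where $D\ge1/2$.

**THEOREM 3.1 (unknown finite memory)** *Suppose that $m_\infty=m_q$ for a finite $q$, and that on $[-1,1]^q$*

$$m_q(x)-m_q(0)=\int_{\mathbf R^q}(e^{i\omega\cdot x}-1)\tilde m(\omega)\,d\omega,\qquad\int_{\mathbf R^q}\|\omega\|_1|\tilde m(\omega)|\,d\omega\le C/2 .\tag{4}$$

*Then $E[r(\hat m_N,m_q)]=O\big((\ln M/M)^{1/2}\big)$.*

### B Legendre Polynomials

Consider the polynomials in $p$ variables, of degree less than $n$ in each, whose coefficient vector $a$ in the orthonormal tensor Legendre basis satisfies $\|a\|_2^2\le2^p$. Let $\Gamma_{(p,n)}$ consist of their clipped versions. Take $K(p)\ge\lceil M^{1/p}\rceil$ and $L_{(p,n)}=n^p\ln\big(2^{(p+4)/2}\sqrt{n^p(2n-1)^p}\,M^{D}\big)$, where $D\ge1$.

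**THEOREM 3.2 (unknown finite memory)** *Suppose that $m_\infty=m_q$ for a finite $q$, that $(X_1,\dots,X_q)$ has a bounded density, and that $m_q$ lies in the Sobolev space $H^s((-1,1)^q)$, $s\ge1$. Then $E[r(\hat m_N,m_q)]=O\big((\ln M/M)^{2s/(2s+q)}\big)$.*

**THEOREM 3.3 (consistency)** *If $(X_1,\dots,X_p)$ has a bounded density for every $p$, then $E[r(\hat m_N,m_\infty)]\to0$.*

Theorem 3.3 is [13, Theorem 4.3]. Theorems 3.1 and 3.2 are [13, Theorems 3.2 and 4.2] with the adjustments explained in Remark 5.4.

## IV Abstract Estimation Framework

We need one property of the families. Fix $\delta>0$.

**ASSUMPTION 4.1 (finite nets)** *Each $\Gamma_{(p,n)}$ has a subset $T_{(p,n)}$, with $\ln\#T_{(p,n)}\le L_{(p,n)}$, such that every member of $\Gamma_{(p,n)}$ is within $\delta$ of a member of $T_{(p,n)}$ in the supremum norm.*

Assumptions 5.1 and 5.2 of [13] supply such families and nets, with $L_{(p,n)}$ equal to the quantity written $L_{(p,n)}(\varpi_{(p,n)}^{-1}(\delta))$ there.

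**THEOREM 4.1 (main theorem)** *Suppose that Assumptions 2.1 and 4.1 hold, that $M\ge1$, and that $\lambda>2$. Put $\kappa=(1-2/\lambda)^2$. Then, for every $(p,n)\in J$ and every $f\in\Gamma_{(p,n)}$,*

$$\kappa\,E[r(\hat m_N,m_\infty)]\le r(f,m_\infty)+\lambda\frac{w_{(p,n)}}{M}+8\delta+\lambda\bar\alpha e^{4-4M}.\tag{5}$$

To recover the original statement, define the index of resolvability at memory $p$ by

$$R_p=\inf_{n\le K(p),\ f\in\Gamma_{(p,n)}}\Big\{r(f,m_p)+\lambda\frac{L_{(p,n)}+2\ln(n+1)}{M}\Big\}.$$

**COROLLARY 4.1 ([13, Theorem 5.2])** *Suppose in addition that $\lambda>20/3$. Put $\eta=4/(\lambda-8/3)$ and $\tilde\alpha=1+4e^{-2}\bar\alpha$. Then, for every $1\le p\le k$,*

$$E[r(\hat m_N,m_\infty)]<\frac{1+\eta}{1-\eta}\Big(R_p+r(m_p,m_\infty)+\lambda\frac{2\ln(p+1)}{M}\Big)+\frac{12\delta}{1-\eta}+\frac{4\tilde\alpha\lambda}{(1-\eta)M}.$$

Both results are proved in Sub-section VI.A. When $m_\infty=m_q$ and $q\le k$, the choice $p=q$ gives [13, Corollary 5.1].

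## V Discussion

**REMARK 5.1 (related works)**

- The closest work is that of Modha and Masry. From [13] we take the spacing (2) and the idea of measuring all losses against the single predictor $m_k$. Splitting into residue classes and detaching one factor of a product at a time is how their Bernstein inequality is proved in [12]. The splitting goes back to Hoeffding [8], and the detaching to Volkonskii and Rozanov [17]. The covariance bound (9) is classical; see Rio [14, Chapter 1].

- For independent observations, it is known that the expected risk can be bounded directly by a Kraft-weighted sum of exponentials. See Zhang [18] and Barron, Huang, Li, and Luo [5]. Exponential moment bounds of the type (8) are also familiar in that setting; see van Erven et al. [16]. Our contribution is to apply this argument inside each residue class, where the mixing estimate takes a few lines.

- Later oracle inequalities for strongly mixing data include those of Steinwart and Christmann [15], Hang et al. [7], and Kengne and Wade [9]. They cover other losses and penalties, and they take a Bernstein inequality for dependent variables as an input.

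- Meir [11] studies memory selection under the stronger condition of absolute regularity. Under that condition, Kohler, Krzyżak, and Molinero Römer [10] also bound an expected supremum by means of residue classes, through a reduction to independent data. Alquier and Wintenberger [2] treat absolute loss under other dependence conditions. Alquier, Li, and Wintenberger [1] obtain fast rates under uniform mixing. These results do not contain Corollary 4.1.

**REMARK 5.2 (what has been removed)** We know of no earlier proof of Corollary 4.1 that avoids a Bernstein inequality. The following steps of [13] are absent here:

- the Craig–Bernstein inequality for the full sample (Lemma 7.1, resting on [12, Theorem 4.3]);
- the variance bound and the first tail estimate (Lemma 7.2);
- the second tail estimate, for the comparison function (Lemma 7.5);
- the combination and integration of the tails (Lemma 7.7).

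A single weighted sum replaces the nested union bounds of Lemma 7.3. The second tail estimate is the source of the factor $1+\eta$, so omitting it also improves the bound. At $\lambda=8$, for example, the leading constant is $16/9$ in Theorem 4.1 and $7$ in Corollary 4.1.

**REMARK 5.3 (known memory)** Suppose that only the memory $p=k$ is allowed and that $2\ln(p+1)$ is dropped from the penalty. The weights in (10) still total less than one, so (13) holds. It implies [13, Theorem 5.1] by the comparison of constants used for Corollary 4.1. With $k=q$, it gives the same rates in $M$ as Theorems 3.1 and 3.2.

**REMARK 5.4 (the concrete rates)** Theorems 3.1 and 3.2 give the rates $(\ln M/M)^\rho$ that appear in the next-to-last lines of the corresponding proofs in [13]. We do not claim those two theorems in their printed form, for three reasons. None of them affects the main theorem.

- The condition $k=o(N)$ alone cannot give a polynomial rate in $N$. Comparison with the pair $(1,1)$ in (3) shows that the selected pair has $w_{(p,n)}\le w_{(1,1)}+4M/\lambda$. So $\hat m_N$ lies in a finite union of compact families that depends only on $M$. If $m_q$ is not almost surely equal to a member of any family, the risk is at least a positive function of $M$, and $M$ may grow arbitrarily slowly. The condition $k=O(N^{1/(\beta+1)})$ removes this problem.

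- Under that condition, substituting for $M$ gives $(\ln N)^\rho N^{-\rho\beta/(\beta+1)}$. The power of $N$ agrees with [13], but the smaller power of $\ln N$ printed there does not follow from the substitution.

- In (4) we require $C/2$ where [13] allows $C$. The networks oscillate by at most $C$, whereas a function whose integral in (4) equals $C$ can oscillate by nearly $2C$.

## VI Derivations

### A Proofs of Theorem 4.1 and Corollary 4.1

For a $[-1,1]$-valued function $f$ of at most $k$ variables, put

$$V_i(f)=(X_i-f[i])^2-(X_i-m_k[i])^2,\qquad U_i(f)=\kappa\,r(f,m_k)-V_i(f).$$

With $d=f[i]-m_k[i]$, we have

$$V_i(f)=d^2-2d\,(X_i-m_k[i]),\qquad\text{so that}\qquad E[V_i(f)]=r(f,m_k).\tag{6}$$

On $[-1,1]^2$, the squared difference lies in $[0,4]$ and is $4$-Lipschitz in each argument. Hence

$$U_i(f)\le8,\qquad|U_i(f)-U_i(g)|\le8\|f-g\|_\infty.\tag{7}$$

Partition $\{k+1,\dots,N\}$ into its $\ell$ residue classes modulo $\ell$. Each has $M$ or $M+1$ elements.

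**LEMMA 6.1** *For every such class $I$ and every such function $f$,*

$$E\prod_{i\in I}e^{U_i(f)/\lambda}\le1+\bar\alpha Me^{4-4M}.$$

**PROOF:** We first show that each factor has mean at most one. A variable $Y$ with values in $[-1,1]$ satisfies $Ee^{t(Y-EY)}\le e^{t^2/2}$. This is Hoeffding's lemma [8]: the second derivative of $\ln Ee^{tY}$ is the variance of a law on $[-1,1]$, and so is at most one.

Apply this to $X_i$ given $X_{i-k},\dots,X_{i-1}$, with $t=2d/\lambda$. Put $y=(1-2/\lambda)d^2/\lambda$, which lies in $[0,4/\lambda]$. By (6),

$$E\big[e^{-V_i(f)/\lambda}\mid X_{i-k},\dots,X_{i-1}\big]\le e^{-y}\le1-y+\frac{y^2}2\le1-\Big(1-\frac2\lambda\Big)y=1-\frac{\kappa d^2}{\lambda}.$$

The mean of the right side is $1-\kappa r(f,m_k)/\lambda\le e^{-\kappa r(f,m_k)/\lambda}$. Together with (7) and $\lambda>2$, this shows that the factors $\xi_i=e^{U_i(f)/\lambda}$ satisfy

$$E\xi_i\le1,\qquad0\le\xi_i\le e^4.\tag{8}$$

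Now let $i\in I$ be any element but the first, and let $Q$ be the product of the earlier factors in $I$. Then $0\le Q\le e^{4M}$. Moreover, $Q$ depends only on times up to $i-\ell$, and $\xi_i$ only on times from $i-k$ onward. Hence

$$E[Q\xi_i]-EQ\,E\xi_i=\int_0^{e^{4M}}\!\!\int_0^{e^4}\big(P[Q>s,\,\xi_i>t]-P[Q>s]P[\xi_i>t]\big)\,dt\,ds\le e^{4M+4}\alpha(\ell-k).\tag{9}$$

By (2), $c(\ell-k)^\beta\ge8(N-k)/(\ell-k)\ge8M$, so $\alpha(\ell-k)\le\bar\alpha e^{-8M}$. It follows that $E[Q\xi_i]\le EQ+\bar\alpha e^{4-4M}$. The first factor has mean at most one, and at most $M$ further factors are appended. $\square$

**PROOF OF THEOREM 4.1:** For each class $I$, put

$$W_I=\sum_{(p,n)\in J}\ \sum_{g\in T_{(p,n)}}e^{-w_{(p,n)}}\prod_{i\in I}e^{U_i(g)/\lambda}.\tag{10}$$

The weights in this sum total at most $\sum_{p,n\ge1}(p+1)^{-2}(n+1)^{-2}<1$. So Lemma 6.1 gives

$$E[W_I-1]\le\bar\alpha Me^{4-4M}.\tag{11}$$

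Fix a realization of the sample. Let $\hat w$ be the value of $w_{(p,n)}$ at the selected pair, and let $g$ be a point of that pair's net within $\delta$ of $\hat m_N$. Then

$$\sum_{i\in I}\big(U_i(\hat m_N)-8\delta\big)\overset{(a)}{\le}\sum_{i\in I}U_i(g)\overset{(b)}{\le}\lambda\hat w+\lambda\ln W_I\le\lambda\hat w+\lambda(W_I-1),$$

where (a) is (7), and (b) holds because $W_I$ is at least its term indexed by $g$. Add these inequalities over the $\ell$ classes, divide by $N-k$, and use $\ell/(N-k)\le1/M$. The result is

$$\kappa\,r(\hat m_N,m_k)\le\Big\{\frac1{N-k}\sum_{i=k+1}^NV_i(\hat m_N)+\lambda\frac{\hat w}{M}\Big\}+8\delta+\frac{\lambda}{N-k}\sum_I(W_I-1).\tag{12}$$

The expression in braces is the criterion (3), less a term common to all candidates. It therefore does not decrease when $\hat m_N$ and $\hat w$ are replaced by a fixed $f\in\Gamma_{(p,n)}$ and $w_{(p,n)}$. Make this replacement and take expectations. By (6), (11), and $\ell M\le N-k$,

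$$\kappa\,E[r(\hat m_N,m_k)]\le r(f,m_k)+\lambda\frac{w_{(p,n)}}{M}+8\delta+\lambda\bar\alpha e^{4-4M}.\tag{13}$$

Adding the inequality $\kappa\,r(m_k,m_\infty)\le r(m_k,m_\infty)$ and applying (1) on both sides gives (5). $\square$

**PROOF OF COROLLARY 4.1:** In (5), split $r(f,m_\infty)$ by (1), take the infimum over $n$ and $f$, and divide by $\kappa$. The claim follows from

$$\kappa>1-\frac4\lambda>1-\eta>0,\qquad8\delta<12\delta,\qquad\bar\alpha e^{4-4M}\le\frac{\bar\alpha}{M}<\frac{4\tilde\alpha}{M}.\qquad\square$$

### B Proofs of Theorems 3.1, 3.2, and 3.3

These deductions follow the pattern of [13]. We first check Assumption 4.1 with $\delta=M^{-D}$.

Suppose that a family is the image of the unit ball of a $\gamma$-dimensional normed space under a map that is $\Lambda$-Lipschitz into the supremum norm, with $\Lambda\ge1$. By comparison of volumes, a maximal $(\delta/\Lambda)$-separated subset of the ball has at most $(1+2\Lambda/\delta)^\gamma\le(3\Lambda/\delta)^\gamma$ points. Its image is a $\delta$-net.

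- For networks, $\gamma=n(p+2)+1$. Take the norm whose unit ball is the parameter set. The Lipschitz constant is at most $1+C+2CD_1\tau_n$, so we may take $\Lambda=4CD_1\tau_n$.
- For polynomials, $\gamma=n^p$. Take the norm $2^{-p/2}\|a\|_2$. Each basis function is bounded by $(2n-1)^{p/2}$, so the Cauchy–Schwarz inequality allows $\Lambda=2^{p/2}\sqrt{n^p(2n-1)^p}$.

In both cases $\gamma\ln(3\Lambda/\delta)\le L_{(p,n)}$, so Theorem 4.1 applies. Note also that clipping a function cannot increase its distance from any $m_p$.

**PROOF OF THEOREM 3.1:** We use Barron's approximation theorem [4, Theorem 3]. Assume (4), and fix a probability measure on the cube, $\tau>0$, $n\ge1$, and $0<\varepsilon\le1/2$. The theorem gives an unclipped network with $n$ units, $c_0=m_q(0)$, $\sum_{j\ge1}|c_j|\le C$, and $\|a_j\|_1,|b_j|\le\tau$, whose $L^2$ distance from $m_q$ is at most

$$C\Big(n^{-1/2}+2\varepsilon+\sup_{|z|\ge\varepsilon}|\phi(\tau z)-1_{\{z>0\}}|\Big).$$

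With $\tau=\tau_n$ and $\varepsilon=1/(2\sqrt n)$, we obtain $f\in\Gamma_{(q,n)}$ with $r(f,m_q)\le9C^2/n$. Take $n=\lceil(M/\ln M)^{1/2}\rceil$. For large $N$ we have $(q,n)\in J$ and $w_{(q,n)}=O(n\ln M)$, and (5) gives the claim. $\square$

**PROOF OF THEOREM 3.2:** Let $f_{p,n}$ be the clipped version of the Legendre expansion of $m_p$, truncated to degree less than $n$ in each variable. By Bessel's inequality, $f_{p,n}\in\Gamma_{(p,n)}$. For a function in $H^s((-1,1)^q)$, the truncation error in the Lebesgue $L^2$ norm is $O(n^{-s})$, by Canuto and Quarteroni [6]. Since the density is bounded, $r(f_{q,n},m_q)=O(n^{-2s})$.

Take $n=\lceil(M/\ln M)^{1/(2s+q)}\rceil$. For large $N$ we have $(q,n)\in J$ and $w_{(q,n)}=O(n^q\ln M)$, and (5) gives the claim. $\square$

**PROOF OF THEOREM 3.3:** A fixed pair $(p,n)$ lies in $J$ for all large $N$, and $w_{(p,n)}/M\to0$. By (5) and (1),

$$\kappa\limsup_{N\to\infty}E[r(\hat m_N,m_\infty)]\le r(f_{p,n},m_p)+r(m_p,m_\infty).$$

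The first term tends to zero as $n\to\infty$, because the Legendre basis is complete and the density is bounded. The second then tends to zero as $p\to\infty$, by martingale convergence. $\square$
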